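\documentclass[12pt]{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amssymb,amsthm,algorithm}

\newcommand{\bX}{{\mathbf X}}
\newcommand{\bY}{{\mathbf Y}}
\newcommand{\bB}{{\mathbf B}}
\newcommand{\bA}{{\mathbf A}}
\newcommand{\bZ}{{\mathbf Z}}
\newcommand{\bx}{{\mathbf x}}
\newcommand{\bb}{{\boldsymbol\beta}}
\newcommand{\bg}{{\boldsymbol\Theta}}
\newcommand{\R}{\mathbb R}
\newcommand{\Ot}{\widetilde O}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\arsinh}{arsinh}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{An Almost-Linear-Time Approximation Scheme for Graph-Guided Fused Lasso and a Complexity Dichotomy over Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph-guided fused lasso (GFlasso) fits many regressions on one shared design and fuses the coefficients of tasks that are adjacent in a weighted signed graph. We study the cost of reaching relative error $\epsilon$ in its objective, for a positive lasso parameter and a graph with $m$ nodes and edges. First, for every design with $J$ columns and rank $r$, we give a method that needs $\Ot(r/\epsilon)$ iterations and, after preprocessing, $\Ot(r^2Jm^{1+o(1)}/\epsilon)$ expected arithmetic operations. The iteration count depends only logarithmically on the graph and the scale of the data, and not at all on the conditioning of the design. Second, we classify all fixed designs. If, after redundant columns are deleted, the kernel has a basis with disjoint supports, then the factor $1/\epsilon$ can be replaced by a power of $\log(1/\epsilon)$. For every other design, general box-constrained linear programming in $\ell_1$-penalized form reduces to GFlasso with only a logarithmic loss in size and accuracy. An almost-linear algorithm with a smaller exponent of $1/\epsilon$ for any one such design, over all graphs and parameters, would therefore improve that exponent for all these programs. For designs without redundant columns, the same criterion decides unconditionally whether the worst-case sensitivity of the coefficients to the responses is at most linear or at least exponential in the number of tasks.
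\end{abstract}

\section{Introduction}

In many regression problems a large number of outputs are measured on the same individuals, and a graph describes which outputs are related. A typical example is genetic association mapping, where thousands of expression traits are regressed on one matrix of genotypes. Graph-guided fused lasso (GFlasso) \cite{KX,CKLCX} uses the graph by penalizing the $\ell_1$ distance between the coefficient vectors of adjacent outputs. The loss then couples the inputs within each task, while the penalty couples the tasks within each input. Each coupling is easy to handle alone. This paper is about the cost of handling both.

Chen, Kim, Lin, Carbonell and Xing \cite{CKLCX} pointed out that the coordinate and maximum-flow algorithms for fused lasso \cite{FHHT,Hoe} need strong assumptions on the design. They applied Nesterov's smoothing \cite{Nes05} instead and obtained an $O(1/\epsilon)$ rate for all designs; see also \cite{SPG}. Let $\bX$ be the design, $J$ the number of inputs, $m$ the number of nodes and edges, $C$ the penalty matrix, and $\bB^*$ a solution with objective value $f^*$. For relative error $\epsilon$, their analysis gives an iteration count of order
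\begin{equation}\label{eq:old}
\frac{\|\bX\|_{\rm op}\|\bB^*\|_F}{\sqrt{\epsilon f^*}}
+\frac{\sqrt{Jm}\,\|C\|_{\rm op}\|\bB^*\|_F}{\epsilon f^*}.
\end{equation}
The second term grows with the graph. It disappears if one computes the proximal map of the penalty by flows inside an accelerated method \cite{BT,XKWG}, and flows can now be computed in almost-linear time \cite{Flow}. The first term remains, and it can grow without bound as the penalty becomes small. Two questions are thus left. Can GFlasso be approximated in almost-linear time with no such factor? And for which designs is a polynomial dependence on $1/\epsilon$ avoidable?

We make two main contributions. First, we give an approximation scheme that takes $\Ot(r/\epsilon)$ iterations for every design of rank $r$ and every weighted signed graph (Theorem~\ref{thm:all}). An iteration consists of $\Ot(J)$ minimum-cost flow computations and some low-rank matrix products. Because the design is shared, one change of variables separates the loss for all tasks at once. The penalty is then smoothed by an amount that adapts to the current difference across each edge.

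Second, we divide all designs into two classes by a condition on the kernel. For a fixed \emph{tame} design, GFlasso is solvable in almost-linear time with polylogarithmic dependence on $1/\epsilon$ (Theorem~\ref{thm:tame}). For every fixed \emph{wild} design, the general problem
\begin{equation}\label{eq:cube}
\min_{\|z\|_\infty\le1}\ g(z)\equiv\|Mz-b\|_1+c^Tz
\end{equation}
reduces to GFlasso, and only a logarithm is lost in size and in accuracy (Theorem~\ref{thm:wild}). So the exponent of $1/\epsilon$ in our scheme is optimal among almost-linear algorithms unless it can be improved for \eqref{eq:cube} with an arbitrary sparse matrix. For standardized columns in general position with $r\ge2$, the tame case is exactly $J\le r+1$. The hardness statement is a worst-case reduction, and it uses a prescribed graph and small regularization parameters. We also prove that the two classes are separated unconditionally by the stability of the estimator (Theorem~\ref{thm:stable}).

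The closest algorithmic work is on multi-commodity flow. Sherman \cite{She} introduced area-convex regularizers to obtain $1/\epsilon$ rates. Chen, Graur and Sidford \cite{CGS} combined them with single-commodity flow solvers, for congestion plus costs that separate over the commodities. Our regularizer and our two loops follow \cite{She,JST,CGS}. However, the loss of GFlasso couples the commodities through a possibly singular or ill-conditioned matrix, and we must remove this coupling at a price that depends only on the rank. Earlier relative-error algorithms for lasso-type objectives \cite{CMMP} use a number of linear solves that grows as the cube root of the number of terms. On the hardness side, linear programming reduces to two-commodity flow \cite{Itai,DKZ}. The reduction in \cite{DKZ} loses a polynomial factor in accuracy, so it does not transfer the exponent of $1/\epsilon$. The plan of passing to a core and then finding either an algorithm or a universal gadget is borrowed from dichotomy theorems for constraint satisfaction \cite{TZ}. We know of no earlier classification of regression designs of this kind.

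Section~2 fixes notation, and Section~3 defines the two classes. Section~4 presents the algorithms, Section~5 the reduction and Section~6 the stability result. Longer proofs are collected in the Appendix.

\section{Preliminary: GFlasso and Network Functions}

Let $\bX=(\bx_1,\dots,\bx_J)\in\R^{N\times J}$ have rank $r\ge1$, and let $\bY\in\R^{N\times K}$ be nonzero. The $K$ tasks are the nodes of a graph whose edges $e\in E$ have weights $w_e\ge0$ and signs $s_e=\pm1$. For $\bB=(\bb_1,\dots,\bb_K)\in\R^{J\times K}$, $\lambda>0$ and $\gamma\ge0$, GFlasso minimizes
\begin{equation}\label{eq:gf}
f(\bB)=\frac12\|\bY-\bX\bB\|_F^2+\lambda\|\bB\|_1+\gamma\sum_{e=(k,l)\in E}w_e\|\bb_k-s_e\bb_l\|_1 .
\end{equation}
The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. As in \cite{CKLCX}, we write the whole penalty as $\|\bB C\|_1$ with $C=(\lambda I,\gamma H)\in\R^{K\times m}$, where $H$ is the weighted signed incidence matrix and $m=K+|E|$. An \emph{$\epsilon$-solution} is a matrix with $f(\bB)\le(1+\epsilon)f^*$. A \emph{$\delta$-minimizer} of a function is a point within additive error $\delta$ of its minimum.

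Let $U\ge2$ be an upper bound on $m$, $J$, $\|\bX\|_F$, $\|\bY\|_F^{\pm1}$, $\lambda^{\pm1}$ and all $\gamma w_e$. Then
\begin{equation}\label{eq:range}
U^{-5}\le f^*\le U^2/2,\qquad \|\bB^*\|_1\le U^3 .
\end{equation}
The upper bounds follow from $f^*\le f(0)$. The lower bound holds because either $\|\bY-\bX\bB\|_F$ or $\|\bX\bB\|_F$ is at least $\|\bY\|_F/2$. The symbol $\Ot$ hides powers of $\log(U/\epsilon)$. We count operations on real numbers, including square roots, logarithms and rounding. Running times are in expectation.

A \emph{network function} with $n$ terms is a sum $\Phi(\theta)=\sum_{i=1}^n\phi_i(\ell_i(\theta))$. Here each $\ell_i(\theta)$ has the form $\theta_k$ or $\theta_k\pm\theta_l$, and each $\phi_i:\R\to\R$ is convex and can be evaluated in $O(1)$ operations. The next lemma is a consequence of known flow algorithms. We prove it in the Appendix in the form we need.

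\begin{lemma}\label{lem:flow}
Let $R\ge1$ be an integer, $\Lambda\ge2$ and $0<\delta<1$. If every $\phi_i$ is $\Lambda$-Lipschitz on $[-10R,10R]$, then a $\delta$-minimizer of $\Phi$ on $\{\|\theta\|_\infty\le R\}$ can be found in time $n^{1+o(1)}\log^{O(1)}(\Lambda R/\delta)$.
\end{lemma}

\section{Tame and Wild Designs}

Call a column $\bx_j$ \emph{redundant} if $\bx_j=\bX c$ for some $c$ with $c_j=0$ and $\|c\|_1\le1$. Deleting redundant columns one at a time leaves a matrix $\bX^\circ$, the \emph{core} of $\bX$. Its columns and their negatives are the vertices of $\operatorname{conv}\{\pm\bx_j\}$, so it is unique up to signs and order.

Nothing is lost by passing to the core. Indeed, the map $T\bb=\bb+\beta_j(c-\mathbf e_j)$ sets coordinate $j$ to zero, satisfies $\bX T=\bX$, and does not increase the $\ell_1$ norm. Hence $f(T\bB)\le f(\bB)$. The problems for $\bX$ and $\bX^\circ$ therefore have the same optimal value, and for fixed $\bX$ their $\epsilon$-solutions can be converted into each other in time $O(K)$.

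We say that $\bX$ is \textbf{tame} if $\ker\bX^\circ$ has a basis, possibly empty, whose vectors have pairwise disjoint supports. Otherwise $\bX$ is \textbf{wild}.

Every design with $J\le r+1$ is tame, and so is every block-diagonal design with such blocks. Now suppose that $r\ge2$, the columns have equal Euclidean length, and any $r$ of them are independent. Then $\bX=\bX^\circ$, and nonzero kernel vectors have at least $r+1$ nonzero entries. A basis with disjoint supports would force $(J-r)(r+1)\le J$, that is, $J\le r+1$. Such a design is thus wild exactly when $J\ge r+2$. A small example is
\[
\bX=\begin{pmatrix}5&0&3&4\\0&5&4&3\end{pmatrix}.
\]
The following lemma gives the two properties of wild designs that we use.

\begin{lemma}\label{lem:wild}
Let $\bX=\bX^\circ$ be wild.

(a) There is $c_0>0$ such that $\|t\mathbf e_j+u\|_1\ge|t|+c_0\|u\|_1$ for all $j$, $t\in\R$ and $u\in\ker\bX$.

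(b) After reordering the columns, there are $q\ge3$ and nonzero numbers $a_1,\dots,a_q$ such that $u\mapsto(a_1u_1,\dots,a_qu_q)$ maps $\ker\bX$ onto $\{\xi\in\R^q:\sum_j\xi_j=0\}$.
\end{lemma}

\begin{proof}
(a) A nonzero kernel vector with $\|u\|_1\le2|u_j|$ would make $\bx_j$ redundant. By compactness, $\|u\|_1-2|u_j|\ge c_0\|u\|_1$ on the kernel for some $c_0>0$. Now use $|t+u_j|\ge|t|-|u_j|$.

(b) The coordinate functionals span the dual of $\ker\bX$. Choose one from each class of proportional nonzero functionals. If the chosen functionals were independent, their dual basis would have disjoint supports. So they contain a minimal dependent set, which has $q\ge3$ elements. Take $(a_j)$ to be its linear relation, which is unique up to scale.
\end{proof}

\section{Adaptive Smoothing Method for Optimization}

If the columns of $\bX$ were orthogonal, \eqref{eq:gf} would split into one network function for each row of $\bB$. We first change variables so that the loss splits in this way. This mixes the rows inside the penalty, and we treat the mixing by a primal-dual method.

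\subsection{A Reformulation of the Loss}

The change of variables has to be well conditioned in $\ell_1$, however badly $\bX$ is conditioned. We use $p=J+r$ variables for each task.

\begin{lemma}\label{lem:basis}
There are $P,\bar P\in\R^{J\times p}$ and $Q\in\R^{p\times J}$ with the following properties. We have $PQ=I$, and the columns of $\bX P$ are pairwise orthogonal. We have $|P|\le\bar P$ entrywise. The columns of $\bar P$ have $\ell_1$ norm at most $1$, and those of $Q$ at most $4r$. Multiplying a vector by $P$, $\bar P$ or their transposes takes $O(Jr)$ operations.
\end{lemma}

\begin{proof}
By the Kiefer--Wolfowitz theorem \cite{KW}, there is a probability vector $\pi$ such that $\Sigma=\sum_j\pi_j\bx_j\bx_j^T$ has rank $r$ and $\bx_j^T\Sigma^+\bx_j\le r$ for all $j$. We only need the bound $2r$, which is attainable in polynomial time \cite{Kha}. Write $\Sigma=\sum_{i=1}^r\sigma_i^2u_iu_i^T$ with orthonormal $u_i$, and set $F_{ij}=u_i^T\bx_j/\sigma_i$ and $W_{ji}=\pi_jF_{ij}$.

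Each column of $F$ has $\ell_2$ norm at most $\sqrt{2r}$, hence $\ell_1$ norm at most $\sqrt2\,r$. Column $i$ of $W$ has $\ell_1$ norm at most $(\sum_j\pi_jF_{ij}^2)^{1/2}=1$. Column $i$ of $\bX W$ is $\sigma_iu_i$, so $\bX WF=\bX$. With $\nu=1+\sqrt2\,r$, take
\[
P=\Big(W,\ \frac{I-WF}{\nu}\Big),\qquad
\bar P=\Big(|W|,\ \frac{I+|W||F|}{\nu}\Big),\qquad
Q=\begin{pmatrix}F\\ \nu I\end{pmatrix}.
\]
Then $\bX P=(\sigma_1u_1,\dots,\sigma_ru_r,0)$, and the other claims follow directly.
\end{proof}

Substitute $\bB=P\bg$ with $\bg\in\R^{p\times K}$, and write $\bZ=\bg C$. Then
\[
f(P\bg)=h(\bg)+\max_{\|\bA\|_\infty\le1}\langle\bA,P\bZ\rangle,\qquad
h(\bg)=\frac12\|\bY-\bX P\bg\|_F^2,
\]
where $\bA\in\R^{J\times m}$ and $h$ is a sum of convex functions of single entries of $\bg$. We work with pairs $u=(\bg,\bA)$ in
\[
\mathcal D=\{\|\bg\|_\infty\le\lceil4rU^3\rceil,\ \|\bA\|_\infty\le1\}.
\]
By \eqref{eq:range}, the choice $\bg=Q\bB^*$ is allowed. We write $h(u)$ for $h(\bg)$ and define the skew-symmetric form
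\[
[u,u']=\langle\bA,P\bZ'\rangle-\langle\bA',P\bZ\rangle .
\]

\subsection{Adaptive Smoothing}

The method of \cite{CKLCX} regularizes $\bA$ by $\mu\|\bA\|_F^2/2$ with a single number $\mu$. All $Jm$ entries then contribute to the error bound, even where the coefficients are fused. We give each entry its own parameter, proportional to the size of the difference on its edge. Put
\[
\zeta=\frac{U^{-5}}{pm},\qquad \rho(z)=\sqrt{z^2+\zeta^2},\qquad \psi(z)=\int_0^z\arsinh(t/\zeta)\,dt .
\]
Thus $\psi\ge0$ and $\psi''=1/\rho$. With $e$ ranging over all $m$ columns of $C$, define
\begin{equation}\label{eq:d}
\mu_{je}(\bg)=\sum_i\bar P_{ji}\,\rho(Z_{ie})>0,\qquad
d(u)=\sum_{j,e}\mu_{je}(\bg)A_{je}^2+20\sum_{i,e}\psi(Z_{ie}).
\end{equation}
This is a version of Sherman's regularizer \cite{She}, with the entropy on a simplex replaced by the hyperbolic entropy \cite{GHS} of the edge differences. We measure its convexity by
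\[
\Delta(u,u')=d(u)+d(u')-2d\big((u+u')/2\big).
\]

\begin{lemma}\label{lem:area}
For $u,u'\in\mathcal D$ let $\bar\rho_{ie}=\max\{\rho(Z_{ie}),\rho(Z'_{ie})\}$ and
\[
S_Z(u,u')=\sum_{i,e}\frac{(Z_{ie}-Z'_{ie})^2}{\bar\rho_{ie}},\qquad
S_A(u,u')=\sum_{j,i,e}\bar P_{ji}\,\bar\rho_{ie}(A_{je}-A'_{je})^2 .
\]
Then $\Delta\ge4S_Z+S_A/24$. Moreover, for all $u,u',u''\in\mathcal D$,
\begin{equation}\label{eq:area}
\big|[u'-u,\,u''-u']\big|\le12\big(\Delta(u,u')+\Delta(u',u'')\big).
\end{equation}
\end{lemma}

The regularizer is also easy to minimize in either argument. For fixed $\bg$, the best $\bA$ is found by clipping to $[-1,1]$. For fixed $\bA$, the problem splits into $p$ network functions. Alternating between the two converges geometrically.

\begin{lemma}\label{lem:inner}
Let $F$ be the sum of $d$, a nonnegative multiple of $h$, and a linear function. Suppose that this multiple, the coefficients of the linear function and $1/\delta$ are at most $(U/\epsilon)^{O(1)}$ in absolute value. Then a $\delta$-minimizer of $F$ on $\mathcal D$ can be found in time $\Ot(Jrm+Jm^{1+o(1)})$.
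\end{lemma}

Algorithm~\ref{alg} applies dual extrapolation \cite{Nes07} with this regularizer. The loss is never linearized, which is why no Lipschitz constant of its gradient appears.

\begin{algorithm}[!ht]
\caption{Adaptive Smoothing for GFlasso}\label{alg}
\textbf{Input}: $\bX$, $\bY$, $C$, accuracy $\epsilon$.

\textbf{Initialization}: Construct $P$ and $\bar P$. Set $D=1+4r\big(1+20\arsinh(2rU^2/\zeta)\big)$, $T=\lceil24D/\epsilon\rceil$, $\delta=\epsilon U^{-5}/96$ and $F_0=d$.

\textbf{Iterate} for $t=0,\dots,T-1$:
\begin{enumerate}
\item Find a $\delta$-minimizer $u^t$ of $F_t$ on $\mathcal D$.
\item Find a $\delta$-minimizer $v^t$ of $G_t=F_t+\frac1{12}\big(h+[u^t,\cdot\,]\big)$ on $\mathcal D$.
\item Set $F_{t+1}=F_t+\frac1{12}\big(h+[v^t,\cdot\,]\big)$.
\end{enumerate}
\textbf{Output}: $\widehat\bB=P\bar\bg$, where $\bar v=(\bar\bg,\bar\bA)=\frac1T\sum_tv^t$.
\end{algorithm}

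\subsection{Complexity}

We regard the computation of $\bX^T\bY$ and of the matrices in Lemma~\ref{lem:basis} as preprocessing. The latter involves only $\bX$ and consists of finding $\pi$ and one eigendecomposition.

\begin{theorem}\label{thm:all}
For every instance of \eqref{eq:gf} with $\lambda>0$ and every $0<\epsilon<1$, Algorithm~\ref{alg} returns an $\epsilon$-solution after $O(r\epsilon^{-1}\log U)$ iterations. After preprocessing, its running time is
\[
\Ot\big(r^2J\,m^{1+o(1)}/\epsilon\big).
\]
\end{theorem}

The proof bounds the error after $T$ iterations by $O(d(u)/T+\delta)$, where $u$ has first component $Q\bB^*$. The value $d(u)$ is essentially $\|Q\bB^*C\|_1\log U$, and $\|Q\bB^*C\|_1\le4rf^*$. The error is therefore measured against the penalty itself, whereas in \eqref{eq:old} it is measured against $\|\bB^*\|_F$.

\subsection{High Accuracy for Tame Designs}

For a tame core, the squared distance to the kernel is a network function once an auxiliary variable is added for each basis vector. We use this distance in place of the Euclidean one in a proximal-gradient step. The loss is strongly convex with respect to it, even when $\bX^T\bX$ is singular.

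\begin{theorem}\label{thm:tame}
Fix a tame design $\bX$. For every instance of \eqref{eq:gf} with this design and $\lambda>0$, and every $0<\epsilon<1$, an $\epsilon$-solution can be found in time $m^{1+o(1)}\log^{O(1)}(U/\epsilon)$, up to a constant factor depending on $\bX$.
\end{theorem}

\section{Hardness for Wild Designs}

Let $n$ be the number of nonzero entries, rows and columns of $M$ in \eqref{eq:cube}. Call a feasible $z$ \emph{$\epsilon$-accurate} if
\[
g(z)\le\min g+\epsilon\,(\|M\|_1+\|c\|_1).
\]
Problem \eqref{eq:cube} is the general bilinear game between two cubes. Smoothing \cite{Nes05}, with norms weighted by the row and column sums of $|M|$, finds such a point in time $O(n/\epsilon)$. We know of no algorithm with running time $n^{1+o(1)}\epsilon^{-\alpha}$ for any $\alpha<1$. In this section and the next, constants may depend on $\bX$.

\begin{theorem}\label{thm:wild}
Fix a wild design $\bX$. Given an instance of \eqref{eq:cube} and $0<\epsilon<1$, put $L=\lceil\log_2(8n/\epsilon)\rceil$. In time $O(nL)$ one can construct an instance of \eqref{eq:gf} with design $\bX$, all signs positive, $m=O(nL)$ and $\log U=O(L)$, such that any $\epsilon'$-solution with $\epsilon'=c_{\bX}\,\epsilon/L$ yields an $\epsilon$-accurate point in time $O(nL)$. Here $c_{\bX}>0$ depends only on $\bX$.
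\end{theorem}

The obstacle is that an edge of GFlasso acts on all inputs with the same weight and has no offset. Lemma~\ref{lem:wild}(a) removes this obstacle. If two responses differ by $t\bx_j$, a heavy edge forces the coefficient vectors to differ by $t\mathbf e_j$. Paths of such edges produce arbitrary offsets, and a pair of large opposite offsets switches a coordinate off. Lemma~\ref{lem:wild}(b) then lets a single task add numbers.

To state what this achieves, call
\[
\Psi(z)=\sum_i\omega_i\,\big|\pm z_{i_1}\pm z_{i_2}\pm z_{i_3}-b_i\big|,\qquad\omega_i\ge0,\quad|b_i|\le1,
\]
a \emph{ternary sum}. A term may repeat a variable or have fewer than three.

\begin{lemma}\label{lem:sim}
Let $\bX=\bX^\circ$ be wild and $0<\delta<1$. Let $\Psi$ be a ternary sum with $n$ terms and total weight $\omega\ge1$ that has an unconstrained minimizer with $\|z\|_\infty\le1$. In time $O(n)$ one can construct an instance of \eqref{eq:gf} with positive signs, $m=O(n)$ and $\log U=O(\log(2n\omega/\delta))$, such that every $\eta$-solution $\bB$ with $0\le\eta\le1$ satisfies
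\[
\Psi(z(\bB))\le\min\Psi+O(\eta\omega)+\delta .
\]
Each coordinate of $z(\bB)$ is $a_1$ times the difference of two fixed entries of $\bB$. The vector $b$ affects only $\bY$, which is an $O(1)$-Lipschitz function of it in the Euclidean norms.
\end{lemma}

Theorem~\ref{thm:wild} follows by computing each row of $Mz$ with a tree of averages, in which the weights decrease geometrically with the depth. This keeps $\omega$ logarithmic and so preserves the exponent of $1/\epsilon$.

\begin{corollary}\label{cor}
Let $\alpha\ge0$. Suppose that for one wild design, all instances of \eqref{eq:gf} can be solved to relative error $\epsilon$ in time $\Ot(m^{1+o(1)}\epsilon^{-\alpha})$. Then the following hold up to logarithmic factors.

(a) Problem \eqref{eq:cube} can be solved to accuracy $\epsilon$ in time $n^{1+o(1)}\epsilon^{-\alpha}$.

(b) Let $M\in[-1,1]^{n\times n}$ have $O(1)$ nonzero entries in each row and column, let $\kappa\ge1$, and let $b,b'$ be independent uniform sign vectors. Let $z^*$ minimize $\|z-b\|_2^2+\|\sqrt\kappa Mz-b'\|_2^2$. For fixed $\eta>0$, one can find in time $n^{1+o(1)}\kappa^{\alpha/2}$ a point $z$ that satisfies $\|z-z^*\|_2^2\le\eta n$ with probability at least $1-1/n$.
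\end{corollary}

The least-squares problem in (b) has condition number $O(\kappa)$. Any $\alpha<1$ would thus improve, for this problem, on the standard $\sqrt\kappa$ bound for conjugate gradients. Also, after adding slack variables and rescaling, a bounded system of linear inequalities is feasible exactly when an instance of \eqref{eq:cube} with $c=0$ has value zero. With binary search on the objective, $\alpha=0$ would therefore solve every linear program with polynomially bounded data and feasible region in almost-linear time, to inverse-polynomial error in the constraints and the objective.

\section{Stability Analysis}

The consistency theorem of \cite{CKLCX} assumes a nonsingular limiting Gram matrix. When $\bX$ has a kernel, part of $\bB$ is determined by the penalty alone, and an error in one response can propagate through the graph. The same two classes govern how much it can grow.

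Let $\mathcal S(\bY)$ be the set of minimizers of \eqref{eq:gf}. Let $\Gamma_{\bX}(K)\in[0,\infty]$ be the least number such that
\[
\min_{\bB'\in\mathcal S(\bY')}\|\bB-\bB'\|_\infty\le\Gamma_{\bX}(K)\,\|\bY-\bY'\|_F
\]
for all weighted signed graphs on at most $K$ tasks, all $\lambda>0$ and $\gamma\ge0$, all $\bY\ne\bY'$, and all $\bB\in\mathcal S(\bY)$.

\begin{theorem}\label{thm:stable}
Fix a design $\bX$ without redundant columns. If $\bX$ is tame, then $\Gamma_{\bX}(K)=O(K)$. If $\bX$ is wild, then $\Gamma_{\bX}(K)\ge2^{cK}$ for some $c>0$ and all large $K$.
\end{theorem}

This statement needs no complexity assumption. The instances in the lower bound have exponentially small $\lambda$ and $\gamma$.

\section{Conclusions}

For every fixed design, GFlasso has an approximation scheme that is almost linear in the size of the graph and linear in $1/\epsilon$, up to logarithms. Its iteration count is governed by the rank of the design and not by its conditioning. The kernel of the core decides what more can be done. In the tame case, flows give high accuracy. In the wild case, any better exponent of $1/\epsilon$ would carry over to the general problem \eqref{eq:cube}.

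The running times rest on theoretical flow algorithms, and we make no claim about practical speed. We do not know whether the factor $r$ in the iteration count is necessary, or whether hardness persists when the graph is obtained by thresholding the correlations of $\bY$.

\section*{Appendix}
\renewcommand{\thesection}{\Alph{section}}
\setcounter{section}{1}
\setcounter{subsection}{0}

\subsection{Proof of Lemma \ref{lem:flow}}

We use two published algorithms. A minimum-cost flow on $n$ arcs with integer data of size at most $V$ can be computed exactly, with high probability, in time $n^{1+o(1)}\log^2V$ \cite[Theorem 1.1]{Flow}. Single-source shortest paths with such lengths and no negative cycle can be computed in expected time $n\log^{O(1)}(nV)$ \cite{BNW}. Distances in the residual graph give integral optimal potentials. These certify the flow, so a failed run can be repeated.

We first remove sums by the doubling trick of \cite{HMNT}. Introduce $\theta_0=0$ and a new variable $\theta_{-k}$ standing for $-\theta_k$. Every term can be written as $\phi(\theta_a-\theta_b)$. Replace it by $\frac12\phi(\theta_a-\theta_b)+\frac12\phi(\theta_{-b}-\theta_{-a})$. The new function equals $\Phi$ when $\theta_{-k}=-\theta_k$. By convexity it is always at least the value of $\Phi$ at the point with coordinates $(\theta_k-\theta_{-k})/2$. So we may assume that every $\ell_i$ is a difference.

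Let $\nu=1/\lceil4n(\Lambda+8R)/\delta\rceil$, and let $\theta$ be a feasible point with entries in $\nu\mathbb Z$. Put $t_i=\ell_i(\theta)$. Let $\tilde\phi_i$ interpolate $\phi_i$ linearly at $t_i$ and at $t_i\pm2^a\nu$, for $a=0,1,\dots$ up to the first $a$ with $2^a\nu\ge4R$. It is convex, it is at least $\phi_i$ on this range, and for $|t|\le4R$,
\begin{equation}\label{eq:half}
\tilde\phi_i(t_i+t/2)\le\tfrac12\big(\phi_i(t_i)+\phi_i(t_i+t)\big)+\Lambda\nu .
\end{equation}
For $|t|<\nu$ this is the Lipschitz bound. Otherwise there is a breakpoint $t_i+s$ with $s/t\in[1/2,1]$. Normalizing $\phi_i(t_i)=0$, convexity gives $\tilde\phi_i(t_i+t/2)\le\frac t{2s}\phi_i(t_i+s)\le\frac12\phi_i(t_i+t)$.

Round the slopes of $\tilde\phi_i$ down to multiples of $\nu$, keeping its value at $t_i$. This preserves convexity and changes its values at feasible points by at most $4R\nu$. After rescaling, the sum of the rounded functions is an affine function plus terms $c_a(\theta_k-\theta_l-b_a)_+$ with integers $c_a\ge0$ and $b_a$. Its minimization under integer bounds on $\theta_k-\theta_0$ is the linear programming dual of a minimum-cost flow problem with $O(n\log(R/\nu))$ arcs; see \cite{AHO}. We therefore obtain an exact minimizer with entries in $\nu\mathbb Z$.

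Compare this minimizer with the midpoint of $\theta$ and a minimizer of $\Phi$ on the cube. By \eqref{eq:half}, the new optimality gap is at most half the old one plus $n(\Lambda+8R)\nu\le\delta/4$. Starting from $\theta=0$, it suffices to run $O(\log(n\Lambda R/\delta))$ rounds. \qed

\subsection{Proof of Lemma \ref{lem:area}}

Let $u_s=(1-s)u+su'$. Then $\Delta(u,u')=\int_0^1\min(s,1-s)\,\partial_s^2d(u_s)\,ds$. Along a line with velocity $(\dot z,\dot a)$ on which $|a|\le1$, the bounds $\rho''\ge0$ and $|\rho'|\le1$ give
\[
\partial_s^2\big(\rho(z)a^2\big)\ge2\rho\,\dot a^2-4|\dot z\dot a|\ge\rho\,\dot a^2-4\dot z^2/\rho .
\]
Since $\psi''=1/\rho$ and the column sums of $\bar P$ are at most one,
\[
\partial_s^2d(u_s)\ge16\sum_{i,e}\frac{(Z'_{ie}-Z_{ie})^2}{\rho(Z_{s,ie})}
+\sum_{j,i,e}\bar P_{ji}\,\rho(Z_{s,ie})(A'_{je}-A_{je})^2 .
\]
We have $\rho(Z_{s,ie})\le\bar\rho_{ie}$ for all $s$. We also have $\rho(Z_{s,ie})\ge|2s-1|\bar\rho_{ie}$ on the half of $[0,1]$ next to the endpoint that attains $\bar\rho_{ie}$. The first claim now follows from $\int_0^1\min(s,1-s)\,ds=1/4$ and $\int_{1/2}^1(1-s)(2s-1)\,ds=1/24$.

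For \eqref{eq:area}, fix $j,i,e$. Let $z,z',z''$ and $a,a',a''$ be the corresponding entries of the three points. Put $x=|a'-a|\le2$, $y=|z''-z'|$, $\bar\rho=\max\{\rho(z),\rho(z')\}$ and $\hat\rho=\max\{\rho(z'),\rho(z'')\}$. Since $\hat\rho\le\rho(z')+y$,
\[
xy\le\frac{xy\,\rho(z')}{\hat\rho}+\frac{xy^2}{\hat\rho}
\le\frac12\bar\rho\,x^2+\frac52\,\frac{y^2}{\hat\rho}.
\]
Multiplying by $\bar P_{ji}\ge|P_{ji}|$ and summing gives
\[
|\langle\bA'-\bA,P(\bZ''-\bZ')\rangle|\le\tfrac12S_A(u,u')+\tfrac52S_Z(u',u'').
\]
Exchanging $u$ and $u''$ bounds the other term of $[u'-u,u''-u']$. Add the two bounds and apply the first claim. \qed

\subsection{Proof of Lemma \ref{lem:inner}}

Let $\langle G,\bA\rangle$ be the part of the linear function that involves $\bA$. For fixed $\bg$, the minimizing $\bA$ is $\bA(\bg)$, with entries $\clip(-G_{je}/(2\mu_{je}(\bg)))$. One round replaces $\bg$ by a $(\delta/4)$-minimizer of $F(\cdot,\bA(\bg))$. That function is a sum of $p\le2J$ network functions, one for each row of $\bg$. Each has $O(m)$ terms, with Lipschitz constants $(U/\epsilon)^{O(1)}$ on the range required by Lemma~\ref{lem:flow}. Forming them takes $O(Jrm)$ operations. So a round costs $\Ot(Jrm+Jm^{1+o(1)})$.

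Let $u=(\bg,\bA(\bg))$, let $u^*=(\bg^*,\bA^*)$ minimize $F$, and put $\bg^\circ=(\bg+\bg^*)/2$. We claim that
\begin{equation}\label{eq:halve}
F(\bg^\circ,\bA(\bg))\le\tfrac12\big(F(u)+F(u^*)\big).
\end{equation}
Given this, each round halves the gap up to an error $\delta/4$. The initial gap is $(U/\epsilon)^{O(1)}$, so $O(\log(U/\epsilon))$ rounds suffice.

Since $F-d$ is convex, Lemma~\ref{lem:area} gives
\begin{equation}\label{eq:mid}
F(\bg^\circ,\bA(\bg^\circ))\le F\big((u+u^*)/2\big)\le\tfrac12\big(F(u)+F(u^*)\big)-2S_Z(u,u^*).
\end{equation}
Fix $j,e$. Let $\mu,a$ and $\mu^\circ,a^\circ$ be the values of $\mu_{je}(\cdot)$ and $A_{je}(\cdot)$ at $\bg$ and $\bg^\circ$. Optimality of $a$ gives $G_{je}(a-a^\circ)+\mu(a^2-a^{\circ2})\le0$. Also $|a|=\min\{1,|G_{je}|/(2\mu)\}$, and likewise for $a^\circ$. Hence
\[
|a^2-a^{\circ2}|\le1-\Big(\frac{\min(\mu,\mu^\circ)}{\max(\mu,\mu^\circ)}\Big)^2\le\frac{4|\mu^\circ-\mu|}{\mu+\mu^\circ}.
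\]
Summing over $j,e$ and then applying Cauchy--Schwarz to the definition of $\mu_{je}$, we get
\[
F(\bg^\circ,\bA(\bg))-F(\bg^\circ,\bA(\bg^\circ))
\le4\sum_{j,e}\frac{(\mu^\circ_{je}-\mu_{je})^2}{\mu_{je}+\mu^\circ_{je}}
\le4\sum_{i,e}\frac{(\rho(Z^\circ_{ie})-\rho(Z_{ie}))^2}{\rho(Z_{ie})+\rho(Z^\circ_{ie})}.
\]
For each entry, $|\rho(z^\circ)-\rho(z)|\le|z^*-z|/2$. Also $\rho(z^*)\le2\rho(z^\circ)+\rho(z)$, because $(z^*,\zeta)=2(z^\circ,\zeta)-(z,\zeta)$. So the last expression is at most $2S_Z(u,u^*)$. Together with \eqref{eq:mid}, this proves \eqref{eq:halve}. \qed

\subsection{Proof of Theorem \ref{thm:all}}

Suppose that $F-d$ is convex and that $v$ is a $\delta$-minimizer of $F$. Then $F(u)+F(v)-\Delta(v,u)\ge2F((u+v)/2)\ge2F(v)-2\delta$, so
\[
F(u)\ge F(v)+\Delta(v,u)-2\delta\qquad(u\in\mathcal D).
\]
Apply this to $G_t$ at $v^t$ and then to $F_t$ at $u^t$. For every $u\in\mathcal D$,
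\begin{align*}
F_{t+1}(u)&=G_t(u)+\tfrac1{12}[v^t-u^t,u]\\
&\ge F_t(u^t)+\Delta(u^t,v^t)+\Delta(v^t,u)-4\delta
+\tfrac1{12}\big(h(v^t)+[u^t,v^t]+[v^t-u^t,u]\big).
\end{align*}
By skew-symmetry, the two brackets add up to $[v^t-u^t,u-v^t]$. So \eqref{eq:area} gives
\[
\min F_{t+1}\ge\min F_t+h(v^t)/12-4\delta .
\]
We have $\min F_0\ge0$, and $h$ is convex. Summing over $t$ therefore yields
\[
d(u)+\frac T{12}\big(h(u)+[\bar v,u]\big)=F_T(u)\ge\frac T{12}h(\bar v)-4T\delta .
\]
Take $u=(Q\bB^*,\sign(\widehat\bB C))$. Since $PQ=I$, we have $[\bar v,u]\le\|\bB^*C\|_1-\|\widehat\bB C\|_1$. Hence
\[
f(\widehat\bB)\le f^*+12\,d(u)/T+48\delta .
\]
For this $u$ we have $\bZ=Q\bB^*C$, so $\|\bZ\|_1\le4rf^*\le2rU^2$. The bounds $\rho(z)\le\zeta+|z|$ and $\psi(z)\le|z|\arsinh(|z|/\zeta)$ give
\[
d(u)\le pm\zeta+\|\bZ\|_1\big(1+20\arsinh(2rU^2/\zeta)\big)\le Df^* .
\]
By the choice of $T$ and $\delta$ and by \eqref{eq:range}, $f(\widehat\bB)\le(1+\epsilon)f^*$. Finally $D=O(r\log U)$, and Lemma~\ref{lem:inner} applies to every $F_t$ and $G_t$. \qed

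\subsection{Proof of Theorem \ref{thm:tame}}

Pass to the core. Let the columns of $V$ be a basis of $\ker\bX$ with disjoint supports, and let $\Pi$ be the orthogonal projection onto $(\ker\bX)^\perp$. Choose $\sigma>0$ and $\kappa\ge2$ with $(\sigma/\kappa)\Pi\preceq\bX^T\bX\preceq\sigma\Pi$. Given $\bB^t$, define
\[
f_t(\bB,\tau)=f(\bB)-\frac12\|\bX(\bB-\bB^t)\|_F^2+\frac\sigma2\|\bB-\bB^t-V\tau\|_F^2 .
\]
The minimum of the last term over the matrix $\tau$ is $\frac\sigma2\|\Pi(\bB-\bB^t)\|_F^2$. Hence $f_t(\bB,\tau)\ge f(\bB)$.

The first two terms of $f_t$ add up to $\|\bB C\|_1$ plus an affine function. Row $j$ of $V$ has at most one nonzero entry. Call it $v_j$, with $v_j=1$ if the row is zero, and substitute $\beta_{jk}=v_j\theta_{jk}$. Each squared entry in the last term becomes $v_j^2(\theta_{jk}-\tau_{ik}-\theta^t_{jk})^2$ or $(\theta_{jk}-\theta^t_{jk})^2$. So $f_t$ is a network function of $(\theta,\tau)$ with $O(Jm)$ terms. Start from $\bB^0=0$, and obtain $\bB^{t+1}$ from a $\delta$-minimizer of $f_t$ on the cube of radius $R=\lceil U^3/\min_j|v_j|\rceil$.

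Consider $\bB=\bB^t+(\bB^*-\bB^t)/\kappa$ with its best $\tau$. The entries of $\tau$ are weighted averages of entries of $(\theta^*-\theta^t)/\kappa$. Since $\kappa\ge2$, this pair lies in the cube. Put $x=\|\Pi(\bB^*-\bB^t)\|_F^2$. The bound $\bX^T\bX\succeq(\sigma/\kappa)\Pi$ gives both
\begin{align*}
f_t(\bB,\tau)&\le f(\bB)+\frac{\sigma x}{2\kappa^2}\Big(1-\frac1\kappa\Big),\\
f(\bB)&\le\Big(1-\frac1\kappa\Big)f(\bB^t)+\frac{f^*}\kappa-\frac{\sigma x}{2\kappa^2}\Big(1-\frac1\kappa\Big).
\end{align*}
Therefore $f(\bB^{t+1})-f^*\le(1-1/\kappa)(f(\bB^t)-f^*)+\delta$. Take $\delta=\epsilon U^{-5}/(2\kappa)$. By \eqref{eq:range}, $O(\kappa\log(U/\epsilon))$ applications of Lemma~\ref{lem:flow} suffice. \qed

\subsection{Proof of Lemma \ref{lem:sim}}

In the first two steps we impose the constraint $\bX\bB=\bY$. The third step removes it.

\emph{Step 1: arithmetic inside the kernel.} We use \emph{main tasks}, all with response zero, one of which is a reference task $o$. For a main task $v$, define the \emph{registers}
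\[
\xi_j(v)=a_j(\beta_{jv}-\beta_{jo}),\qquad1\le j\le q .
\]
By Lemma~\ref{lem:wild}(b) they sum to zero. If $\bb_o=0$, every zero-sum vector $\xi$ is attained by some $\bb_v$ of norm $O(\|\xi\|_\infty)$. A \emph{register term} is an expression $|\xi_j(v)-\xi_j(v')+b|$ with $|b|\le1$. Taking $v'=o$ shows that $|\xi_j(v)|$ is one. Give each variable of $\Psi$ a main task, and let $z(\bB)$ list the first registers of these tasks.

Consider a term $|\sigma_1z_1+\sigma_2z_2+\sigma_3z_3-b|$ with $\sigma_i=\pm1$. A missing variable is represented by $o$. For each $i\in\{1,2,3\}$, choose a walk $1=j_0,j_1,\dots,j_t=i$ on the triangle $\{1,2,3\}$ with $0\le t\le3$ and $(-1)^t=\sigma_i$. Let $v_0$ be the task of $z_i$, and create main tasks $v_1,\dots,v_t$. For $1\le s\le t$, add the register terms on the left of
\[
|\xi_{j_{s-1}}(v_s)-\xi_{j_{s-1}}(v_{s-1})|+\sum_{j\notin\{j_{s-1},j_s\}}|\xi_j(v_s)|
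\ \ge\ |\xi_{j_s}(v_s)+\xi_{j_{s-1}}(v_{s-1})| .
\]
The inequality holds because the registers of $v_s$ sum to zero. Write $v^{(i)}=v_t$. The terms of this walk then add up to at least $|\xi_i(v^{(i)})-\sigma_iz_i|$. Create one more main task $v$, and add the terms on the left of
\[
|\xi_1(v)-\xi_1(v^{(1)})+b|+\sum_{i=2}^3|\xi_i(v)-\xi_i(v^{(i)})|+\sum_{j>3}|\xi_j(v)|
\ \ge\ \Big|\sum_{i=1}^3\xi_i(v^{(i)})-b\Big| .
\]
Altogether these $O(1)$ register terms add up to at least $|\sum_i\sigma_iz_i-b|$. Equality is attained by making all of them vanish except the one containing $b$. If $\|z\|_\infty\le1$, this uses registers of size at most $2$. Do this for every term of $\Psi$, with its weight. Fix a constant $R\ge1$ that bounds $\|\bb_v-\bb_{v'}\|_\infty$ in these assignments.

\emph{Step 2: register terms from edges.} Given main tasks $v,v'$ and $x\in\R^J$, create a path $v=k_0,k_1,\dots,k_J$ with edge weights $1/c_0$. Give $k_i$ the response $x_1\bx_1+\dots+x_i\bx_i$, and join $k_J$ to $v'$ with weight $1$. Then $\bb_{k_i}-\bb_{k_{i-1}}=x_i\mathbf e_i+u_i$ with $u_i\in\ker\bX$. Put $y=\bb_v-\bb_{v'}$. By Lemma~\ref{lem:wild}(a), these edges cost at least
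\[
\frac{\|x\|_1}{c_0}+\sum_i\|u_i\|_1+\Big\|y+x+\sum_iu_i\Big\|_1\ge\frac{\|x\|_1}{c_0}+\|y+x\|_1 .
\]
The last value is attained when all $u_i=0$. Now let $x^\pm$ have $j$-th entry $b/a_j$ and all other entries $\pm R$. Then
\[
\frac{|a_j|}2\big(\|y+x^+\|_1+\|y+x^-\|_1\big)=|\xi_j(v)-\xi_j(v')+b|+|a_j|\sum_{i\ne j}\max(R,|y_i|).
\]
So two such paths, scaled by $|a_j|/2$, cost at least the register term plus a constant of size $O(1)$. Equality is attainable when $\|y\|_\infty\le R$.

Replace every weighted register term in this way, and let $\Omega(\bB)=\sum_ew_e\|\bb_k-\bb_l\|_1$. The graph has $m=O(n)$ and total weight $O(\omega)$. There is a number $0\le\Omega_0=O(\omega)$ such that
\begin{equation}\label{eq:omega}
\Omega(\bB)\ge\Psi(z(\bB))+\Omega_0\qquad\text{whenever }\bX\bB=\bY .
\end{equation}
Moreover, some $\bB^\circ$ satisfies $\bX\bB^\circ=\bY$, $\Omega(\bB^\circ)=\min\Psi+\Omega_0$ and $\|\bB^\circ\|_1\le c_1n$, where $c_1$ is a constant.

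\emph{Step 3: the quadratic loss.} For any $\bB$, put $\varrho=\|\bY-\bX\bB\|_F$. The matrix $\bB+\bX^+(\bY-\bX\bB)$ satisfies the constraint and is within $O(\varrho)$ of $\bB$. Both sides of \eqref{eq:omega} are $O(\omega)$-Lipschitz. Hence $\Omega(\bB)\ge\Psi(z(\bB))+\Omega_0-c_2\omega\varrho$ for a constant $c_2$. Take $\gamma=\delta/(c_2\omega)^2$ and $\lambda=\gamma\delta/(4c_1n)$. Then $\varrho^2/(2\gamma)-c_2\omega\varrho\ge-\delta/2$, so
\[
\frac{f(\bB)}\gamma\ge\Psi(z(\bB))+\Omega_0-\frac\delta2,\qquad
\frac{f^*}\gamma\le\frac{f(\bB^\circ)}\gamma\le\min\Psi+\Omega_0+\frac\delta4 .
\]
Since $\min\Psi\le\Psi(0)\le\omega$, the claimed inequality follows.

The responses have size $O(1)$, and two of them differ by $R\bx_i$ for some $i$. With the values of $\lambda$ and $\gamma$, this gives the bound on $U$. Each $b_i$ enters only the responses on its own two paths, and it does so affinely. \qed

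\subsection{Proof of Theorem \ref{thm:wild}}

Pass to the core. On the cube, $c_jz_j=\big|c_jz_j+|c_j|\big|-|c_j|$, so we may absorb $c$ into new rows of $M$. Delete zero rows, and rescale so that the $\ell_1$ norms $s_i$ of the rows sum to one. Clip $b_i$ to $[-s_i,s_i]$, which changes $g$ by a constant on the cube. Now
\[
g(z)=\sum_is_i\Big|\sum_j\pi_{ij}\sigma_{ij}z_j-b_i/s_i\Big|,
\]
where $\sigma_{ij}=\pm1$ and each $\pi_i$ is a probability vector. Round the entries of $\pi_i$ down to multiples of $2^{-L}$, and add the deficit to one entry. The resulting function $\tilde g$ is within $2n2^{-L}\le\epsilon/4$ of $g$ on the cube. From now on $\pi_i$ denotes the rounded vector.

The binary digits of the entries of $\pi_i$ are powers $2^{-a}$ with sum one. So there is a full binary tree of depth at most $L$ with one leaf at depth $a$ for each such digit; this is the Knuth--Yao tree \cite{KY}. A leaf $v$ that comes from $\pi_{ij}$ carries the value $z_v=\sigma_{ij}z_j$. For an internal node $v$ at depth $a$ with children $v',v''$, introduce variables $z_v,y_v$ and the two terms on the left of
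\[
s_i2^{-a-1}\big(|z_v-z_{v'}-y_v|+|z_v-z_{v''}+y_v|\big)\ge s_i2^{-a}\Big|z_v-\frac{z_{v'}+z_{v''}}2\Big| .
\]
Add the term $s_i|z_{\rm root}-b_i/s_i|$. By telescoping, the terms of the tree add up to at least the $i$-th term of $\tilde g$. Equality holds when every $z_v$ is the average of its children and $y_v=(z_{v''}-z_{v'})/2$. These values lie in $[-1,1]$ if $z$ is in the cube. Each level has weight at most $s_i$, so the tree has weight at most $(L+1)s_i$.

To enforce the box, put $t_j=\sum_is_i\pi_{ij}$ and add
\[
\tfrac12t_j\big(|z_j-1|+|z_j+1|\big)=t_j\big(1+|z_j-\clip z_j|\big).
\]
The function $\tilde g$ is $t_j$-Lipschitz in $z_j$, and $\sum_jt_j=1$. We have thus built a ternary sum $\Psi$ with $O(nL)$ terms and total weight between $2$ and $L+2$. It satisfies $\Psi\ge1+\tilde g(\clip z)$ everywhere. Its minimum is one plus the minimum of $\tilde g$ on the cube, and it is attained with all variables in $[-1,1]$.

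Apply Lemma~\ref{lem:sim} with $\delta=\epsilon/4$ and $\eta=c_{\bX}\epsilon/L$. For small enough $c_{\bX}$, the clipped original variables form an $(\epsilon/2)$-minimizer of $\tilde g$, hence an $\epsilon$-minimizer of $g$. \qed

\subsection{Proof of Corollary \ref{cor}}

Part (a) is immediate from Theorem~\ref{thm:wild}. In (b), the vector $(z^*,\sqrt\kappa Mz^*)$ is the orthogonal projection of $(b,b')$ onto a fixed subspace. By Hoeffding's inequality, with probability at least $1-1/n$ all its entries have size at most $R$, for some $2\le R=O(\sqrt{\log 2n})$.

Replace each square $t^2$ in the objective by the convex function
\[
\int_{-2R}^{2R}|t-s|\,ds-4R^2,
\]
which equals $t^2$ for $|t|\le2R$. The objective is unchanged near $z^*$, so $z^*$ is still a minimizer. On $\|z\|_\infty\le R$ the term $\|z-b\|_2^2$ is unchanged, so the optimality gap there is at least $\|z-z^*\|_2^2$.

A Riemann sum with $\log^{O(1)}(2n)$ terms approximates the integral uniformly within $\eta/8$. After rescaling the cube, we obtain an instance of \eqref{eq:cube} of size $n\log^{O(1)}(2n)$, whose matrix has $\ell_1$ norm at most $\sqrt\kappa\,n\log^{O(1)}(2n)$. Solve it by (a) to additive error $\eta n/2$. The gap is then at most $\eta n/2+2\cdot2n\cdot\eta/8=\eta n$. \qed

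\subsection{Proof of Theorem \ref{thm:stable}}

\emph{Tame designs.} Let $\bB\in\mathcal S(\bY)$ and $\bB'\in\mathcal S(\bY')$. Monotonicity of the subdifferential of the penalty gives $\|\bX(\bB-\bB')\|_F\le\|\bY-\bY'\|_F$. Take $\Pi$ and $V$ as in the proof of Theorem~\ref{thm:tame}. Then $\Pi\bB$ is determined by $\bY$, and $\|\Pi\bB-\Pi\bB'\|_F=O(\|\bY-\bY'\|_F)$.

Write $\bB=\Pi\bB+V\tau$. Because the supports are disjoint, the penalty splits over the rows of $\tau$. Given $\Pi\bB$, optimality means that each row $\theta\in\R^K$ of $\tau$ minimizes a network function
\[
\Phi(\theta)=\sum_i\omega_i|\ell_i(\theta)+b_i| .
\]
The function $\Phi'$ for $\bY'$ has the same $\omega_i$ and $\ell_i$. Its offsets satisfy $|b_i-b_i'|\le\eta$, where $\eta=O(\|\bY-\bY'\|_F)$. It remains to show that the minimizer $\theta'$ of $\Phi'$ nearest to $\theta$ in Euclidean distance satisfies $\|\theta'-\theta\|_\infty\le K\eta$. This is a sensitivity bound of the type in \cite{CGST}, and we prove it directly.

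Suppose it fails, and put $x=\theta'-\theta$. When $0,|x_1|,\dots,|x_K|$ are sorted, two consecutive values differ by more than $\eta$. Set $\chi_k=\sign x_k$ if $|x_k|$ is above this gap, and $\chi_k=0$ otherwise. Whenever $\ell_i(\chi)\ne0$, the number $\ell_i(x)$ has the same sign and has size greater than $\eta$. So $(\ell_i(\theta')+b_i')-(\ell_i(\theta)+b_i)$ has that sign too.

For small $s>0$, replace $(\theta,\theta')$ by $(\theta+s\chi,\theta'-s\chi)$. The two arguments of each term either stay fixed or move toward each other by equal amounts. By convexity, $\Phi+\Phi'$ does not increase. Hence $\theta'-s\chi$ also minimizes $\Phi'$ and is nearer to $\theta$, which is a contradiction.

\emph{Wild designs.} For $b\in\{0,2^{-n}\}$, let
\[
\Psi_b(z)=|z_0-b|+\sum_{i=1}^n|z_i-z_{i-1}-z_{i-1}| .
\]
This ternary sum vanishes at the point $z_i=2^ib$ of the unit cube, and $|z_n-2^nb|\le2^n\Psi_b(z)$ everywhere. Apply Lemma~\ref{lem:sim} with $\delta=2^{-n-2}$ and $\eta=0$. The two instances have the same graph, the same $\lambda$ and $\gamma$, and $K=O(n)$ tasks. Their responses satisfy $\|\bY-\bY'\|_F=O(2^{-n})$. Every minimizer of the first has $z_n(\bB)\le1/4$, and every minimizer of the second has $z_n(\bB')\ge3/4$. So $\|\bB-\bB'\|_\infty\ge1/(4|a_1|)$, and $\Gamma_{\bX}(K)$ is at least a constant times $2^n$. Since $\Gamma_{\bX}$ is nondecreasing, the claim follows for all large $K$. \qed

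\end{document}
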